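# A SHORT PROOF OF THE COVERAGE GUARANTEE FOR CONDITIONAL DIFFUSION MODELS IN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prediction intervals can be read off from the samples of a conditional diffusion model. The paper *Capturing Uncertainty in Regression via Conditional Diffusion Models* bounds their coverage error under heteroscedastic Gaussian noise, using a general theory of score estimation. We give a short, self-contained proof for the same estimator, assumptions and tuning parameters. The proof works with the explicit conditional score, and its only external tools are Girsanov's theorem and elementary inequalities. We also show that the distribution shift coefficient in the original statement is large enough to make the bound trivial. We therefore prove a stronger inequality, which contains the original one and has a coefficient of bounded mean square.

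## 1 INTRODUCTION

Uncertainty quantification in regression asks for an interval that contains a future response with a prescribed probability. Conditional diffusion models offer a direct construction: learn the law of the response given the features, sample from it, and report two empirical quantiles (Han et al., 2022).

The paper *Capturing Uncertainty in Regression via Conditional Diffusion Models*, cited below as CUR, bounds the coverage error of this construction in its Theorem 4.5. Its proof first establishes Hölder regularity of the conditional density by a long Faà di Bruno computation. It then adapts the arguments of Fu et al. (2024), which approximate the diffused density and its derivative separately, divide one by the other, remove regions of low density, and truncate the loss. This suggests a question:

*How much of this machinery does the coverage guarantee need?*

None of these steps turns out to be needed. Our contributions are three-fold: 1) we prove the guarantee directly from the Gaussian formula for the score, quoting no approximation, covering or generalization theorem; 2) we show in Lemma 4.7 that the bound printed in CUR exceeds one at every test point for large $n$; 3) we obtain in Theorem 4.3 a bound that implies the printed one and is informative at typical test points.

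The method and the rate are due to CUR, and we know of no other proof of its theorem. The closest simplification is that of Stéphanovitch et al. (2025), who also apply standard approximation theory directly to the score. They treat unconditional models in Wasserstein distance and rely on a separate regularity theory for scores. Here one formula takes the place of that theory.

**Notation** We write $a_+=\max(a,0)$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $d$, $\beta$, and the constants in Assumption 4.2 and equation 3.2. The sample size $n$ is large in terms of these quantities alone.

## 2 RELATED WORK ON DIFFUSION MODEL THEORY

Statistical rates for neural score estimators were developed by Oko et al. (2023) and, for conditional models, by Fu et al. (2024). Zhu (2026) treats discrete samplers, importing the approximation theorem of Fu et al. and localizing the loss. Cheng et al. (2026) give coverage bounds for a different, semi-supervised diffusion estimator.

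The individual techniques below have precedents, although we prove what we use. The network construction is that of Yarotsky (2017), and the parameter count follows Schmidt-Hieber (2020). The denoising identity is due to Vincent (2011). The exponential moment argument is classical for least squares (Barron, 1991), and variance bounds for the denoising loss appear in Yakovlev & Puchkin (2025) and Zhu (2026).

For the sampler, we use Girsanov's theorem as in Chen et al. (2023). Pierret & Galerne (2024) solve the reverse equation for Gaussian data, and Strasman et al. (2024) use its contraction to reduce the initialization error. The reduction of coverage to uniform order statistics goes back to Wilks (1941).

## 3 CONDITIONAL DIFFUSION-BASED PREDICTION INTERVALS

We recall the procedure of CUR. The data $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ are independent copies of $Z=(X,Y)\in\mathbb R^d\times\mathbb R$, where
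$$Y=f(X)+g(X)\zeta,\qquad \zeta\sim\mathcal N(0,1)\text{ independent of }X.$$
At time $t$ the forward process is distributed as $Y_t=e^{-t/2}Y+\sigma_t\xi$, where $\sigma_t^2=1-e^{-t}$ and $\xi\sim\mathcal N(0,1)$ is independent of $Z$. Its conditional density is $p_t(y|x)$, and its score is $s^\star(x,y,t)=\partial_y\log p_t(y|x)$.

For a smoothness index $\beta$, the tuning parameters of CUR are
$$\varepsilon=n^{-\frac{\beta}{4(d+\beta+1)}},\qquad t_0=\varepsilon^2,\qquad T=\log(1/\varepsilon),\qquad N=n\varepsilon^4=\varepsilon^{-4(d+1)/\beta}.\tag{3.1}$$
As in Fu et al. (2024), the class $\mathcal F$ consists of ReLU networks $s(x,y,t)$ of depth at most $L$ and width at most $W$. They have at most $K$ nonzero parameters, each of magnitude at most $\kappa$, and satisfy $\sup_{x,y}|s(x,y,t)|\le M_t$ for $t\in[t_0,T]$. The sizes are those of CUR:
$$M_t=\frac{C_M\sqrt{\log N}}{\sigma_t^2},\quad W\asymp N\log^7N,\quad L\asymp\log\kappa\asymp\log^4N,\quad K\asymp N\log^9N.\tag{3.2}$$
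CUR leaves the constants unspecified. We allow any choice with $C_M\ge\sqrt\beta/\min(1,g_{\min})$, where $g_{\min}$ is the lower bound on $g$.

The estimator $\widehat s$ is a measurable minimizer of $\sum_i\ell(x_i,y_i;s)$ over $\mathcal F$, where
$$\ell(x,y;s)=\int_{t_0}^T\mathbb E_\xi\big|s(x,e^{-t/2}y+\sigma_t\xi,t)+\xi/\sigma_t\big|^2dt.$$
The pointwise and average score errors are
$$\mathcal R_x(s)=\int_{t_0}^T\!\!\int|s-s^\star|^2(x,y,t)\,p_t(y|x)\,dy\,dt,\qquad \mathcal R(s)=\mathbb E_X\mathcal R_X(s).$$
We have dropped the normalization $1/(T-t_0)$, which affects neither $\widehat s$ nor any ratio below. Finally, $\widetilde P(\cdot|x)$ denotes the law of $V_{T-t_0}$, where
$$dV_u=\big[\tfrac12V_u+\widehat s(x,V_u,T-u)\big]du+d\overline W_u,\qquad V_0\sim\mathcal N(0,1),\tag{3.3}$$
and $\overline W$ is a Wiener process.

---

**Algorithm 1** The prediction interval of CUR at a test point $x$

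1. Compute $\widehat s$ from $\mathcal D$.
2. Draw $n_1$ independent responses from $\widetilde P(\cdot|x)$, using sampling noise $\omega$ independent of $\mathcal D$.
3. Return $\widehat I=[\widehat q_{\alpha/2},\widehat q_{1-\alpha/2}]$, where $\widehat q_a$ is the $\lceil n_1a\rceil$-th smallest response.

---

## 4 THEORY

We work under the hypotheses of CUR.

**Definition 4.1** (Hölder norm). Let $\beta=k+\gamma$ with $k\in\mathbb N_0$ and $\gamma\in(0,1]$. The norm $\|h\|_{\mathcal H^\beta}$ is the sum of the supremum norms of the partial derivatives of $h$ of order at most $k$ and the $\gamma$-Hölder constants of those of order $k$.

**Assumption 4.2.** For some $\beta_f,\beta_g\ge1$, we have $\|f\|_{\mathcal H^{\beta_f}}\le B_f$, $\|g\|_{\mathcal H^{\beta_g}}\le B_g$ and $g\ge g_{\min}>0$ on $\mathbb R^d$. The density of $X$ satisfies $p(x)\le C_{x_1}\exp(-C_{x_2}\|x\|^2/2)$.

Fix any $\beta\in[1,\min(\beta_f,\beta_g)]$. This range includes the index in equation 4.1 of CUR.

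Given $X=x$, the variable $Y_t$ is Gaussian with mean $m_t$ and variance $v_t$. Therefore
$$s^\star(x,y,t)=-\frac{y-m_t}{v_t},\qquad m_t=e^{-t/2}f(x),\qquad v_t=e^{-t}g(x)^2+1-e^{-t}.\tag{4.1}$$
Since $\min(1,g_{\min}^2)\le v_t\le\max(1,B_g^2)$, the score has no singularity at $t=0$.

### 4.1 COVERAGE GUARANTEE

Define two distribution shift coefficients by
$$\mathcal T(x)^2=\sup_{s\in\mathcal F}\frac{\mathbb E_{Y\sim P(\cdot|x)}\,\ell(x,Y;s)}{\mathbb E\,\ell(X,Y;s)},\qquad \tau(x)^2=\frac{\mathbb E_{\mathcal D}\mathcal R_x(\widehat s)}{\mathbb E_{\mathcal D}\mathcal R(\widehat s)}.$$
The first is the coefficient of CUR. The second concerns only the trained network, and it satisfies $\mathbb E\,\tau(X)^2=1$.

**Theorem 4.3.** Suppose Assumption 4.2 holds. Let $\alpha,\delta\in(0,1)$, $n_1\ge1$ and $x\in\mathbb R^d$. With probability at least $1-\delta$ over the sampling noise,
$$\mathbb E_{\mathcal D}\big|P(\widehat I\,|\,x)-(1-\alpha)\big|\le\sqrt{\frac2{n_1}\log\frac4\delta}+\min\{\mathcal T(x),\,1+\tau(x)\}\cdot\mathcal O\Big(n^{-\frac{\beta}{4(d+\beta+1)}}\log^9n\Big).$$

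The first entry of the minimum gives Theorem 4.5 of CUR, with logarithmic exponent $9$ in place of $\max(9,\frac32+\frac\beta4)$. The second entry gives convergence at typical test points, because $\mathbb P(\tau(X)>a)\le a^{-2}$.

There is also a second reading of the original theorem. Appendix E of CUR bounds $\mathcal R_x(\widehat s)/\mathcal R(\widehat s)$ by $\mathcal T(x)^2$. This does not follow from the definition, since the expected loss is the score error plus a positive term. The coefficient suited to that step is
$$\mathcal T_0(x)^2=\sup_{s\in\mathcal F}\mathcal R_x(s)/\mathcal R(s).$$
Theorem 4.3 covers this reading too. Clearly $\tau\le\mathcal T_0$. Taking $s=0$ gives $\mathcal T_0\gtrsim1$, because $\mathcal R_x(0)=\int_{t_0}^Tv_t^{-1}dt\asymp T$ for all $x$. Hence $1+\tau\lesssim\mathcal T_0$.

### 4.2 PROOF OUTLINE

The argument has four steps, all under Assumption 4.2. Complete proofs are in Appendices A–F.

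**Step 1: Approximating the score.** By equation 4.1, the score is a Hölder function of $d+2$ variables. The budget $N$ is generous enough to treat time as an ordinary coordinate.

**Lemma 4.4.** Some $s^\circ\in\mathcal F$ satisfies $\mathcal R(s^\circ)\lesssim\varepsilon^2\log^2n$.

**Step 2: Estimating the score.** We compare $\widehat s$ with the bounded network $s^\circ$, and cover $\mathcal F$ in a weighted norm on the whole input space. These two choices remove the need to truncate the loss.

**Lemma 4.5.** We have $\mathbb E_{\mathcal D}\mathcal R(\widehat s)\lesssim\varepsilon^2\log^{18}n$.

**Step 3: The generated distribution and the shift coefficient.** The exact reverse equation is linear, and solving it controls initialization and early stopping together. The data processing inequality would not suffice here. When $f(x)\ne0$, the initial distance $\mathrm{TV}(\mathcal N(m_T,v_T),\mathcal N(0,1))$ has order $\sqrt\varepsilon$, whereas we need $\varepsilon$.

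**Lemma 4.6.** For every $\mathcal D$ and $x$, the law $\widetilde P(\cdot|x)$ has no atoms, and
$$\mathrm{TV}\big(\widetilde P(\cdot|x),P(\cdot|x)\big)\lesssim\varepsilon+\sqrt{\mathcal R_x(\widehat s)}.$$

A single test network handles $\mathcal T$.

**Lemma 4.7.** For every $x$, we have $\mathcal T(x)\,\varepsilon\sqrt{\log n}\gtrsim1$.

Thus the inequality as printed in CUR already follows from Lemma 4.7, because its right side exceeds one. The statistical content of Theorem 4.3 is the bound with $1+\tau(x)$, whose proof does not use this lemma.

**Step 4: From the distribution to coverage.** The mass that $\widetilde P(\cdot|x)$ assigns to $\widehat I$ is distributed as a uniform order statistic.

**Lemma 4.8.** Let $S=|\widetilde P(\widehat I\,|\,x)-(1-\alpha)|$. With probability at least $1-\delta$ over $\omega$, we have $\mathbb E_{\mathcal D}S\le\sqrt{(2/n_1)\log(4/\delta)}$.

## 5 CONCLUSION AND LIMITATION

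The coverage guarantee reduces to a local Taylor approximation, an exponential moment over a finite set, a linear stochastic differential equation, and a binomial tail bound. The argument uses the Gaussian noise of the model and does not replace the theory of Fu et al. (2024) for general densities. Like CUR, we assume exact minimization and continuous-time sampling. We control $\tau$ in mean square but not at an arbitrary point, and we do not claim that the rate is optimal.

## REFERENCES

Anonymous (CUR). Capturing uncertainty in regression via conditional diffusion models. Manuscript.

A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

H. Cheng, L. Kang, C. Yuan, and C. Zhong. Diffusion representation learning for semi-supervised nonparametric estimation and inference. arXiv:2612.05571, 2026.

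H. Fu, Z. Yang, M. Wang, and M. Chen. Unveil conditional diffusion models with classifier-free guidance: A sharp statistical theory. arXiv:2403.11968, 2024.

X. Han, H. Zheng, and M. Zhou. CARD: Classification and regression diffusion models. *NeurIPS*, 2022.

I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 2nd edition, 1991.

K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.

E. Pierret and B. Galerne. Diffusion models for Gaussian distributions: Exact solutions and Wasserstein errors. arXiv:2405.14250, 2024.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 2020.

A. Stéphanovitch, E. Aamari, and C. Levrard. Generalization bounds for score-based generative models: A synthetic proof. arXiv:2507.04794, 2025.

S. Strasman, A. Ocello, C. Boyer, S. Le Corff, and V. Lemaire. An analysis of the noise schedule for score-based generative models. arXiv:2402.04650, 2024.

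P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23, 2011.

S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12, 1941.

K. Yakovlev and N. Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. arXiv:2502.13662, 2025.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

Q. Zhu. Finite-sample guarantees for fully discrete conditional diffusion models. arXiv:2610.13851, 2026.

## A PROOF OF LEMMA 4.4

*Proof.* Let $R=\log n\ge T$ and $\Omega=[-R,R]^{d+1}\times[0,R]$. Both $m_t/v_t$ and $1/v_t$ are smooth functions of $(f(x),g(x),e^{-t/2})$ on the compact set $[-B_f,B_f]\times[g_{\min},B_g]\times[0,1]$. By the chain rule, their $\mathcal H^\beta$ norms in $(x,t)$ are bounded. After rescaling $\Omega$ to $[0,1]^{d+2}$, the score therefore becomes a function $\Phi$ with $\|\Phi\|_{\mathcal H^\beta}\lesssim R^{\beta+1}$.

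**Local polynomials.** Put $J=\lceil\varepsilon^{-2/\beta}\rceil$. For $z\in\{0,1/J,\dots,1\}^{d+2}$, let $\Phi_z$ be the Taylor polynomial of $\Phi$ at $z$ of degree $\lceil\beta\rceil-1$. The functions $\psi_z(u)=\prod_j(1-J|u_j-z_j|)_+$ sum to one on the cube, so Taylor's theorem gives
$$\Big|\Phi-\sum_z\psi_z\Phi_z\Big|\lesssim R^{\beta+1}J^{-\beta}.$$
Expand each $\Phi_z$ in monomials. The sum becomes a linear combination of $\mathcal O(J^{d+2})$ products, with coefficients $\mathcal O(R^{\beta+1})$. Each product has $\mathcal O(1)$ factors of the form $u_j$ or $(1-J|u_j-z_j|)_+$. These factors lie in $[0,1]$ and are ReLU networks of constant size.

**Multiplication.** The tent map $\Lambda(a)=2a_+-4(a-\frac12)_+$ and the function $h(a)=a-a^2$ satisfy $4h=\Lambda+h\circ\Lambda$ on $[0,1]$. Iterating gives
$$\Big|a^2-a+\sum_{j=1}^r4^{-j}\Lambda^{\circ j}(a)\Big|\le4^{-r}.$$
Use $ab=(\frac{a+b}2)^2-|\frac{a-b}2|^2$ and clip intermediate results to $[0,1]$. Each product is then computed within $\mathcal O(4^{-r})$ by a network with $\mathcal O(r)$ layers and parameters.

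Choose $r=\mathcal O(\log n)$ with $4^{-r}\le J^{-(d+2+\beta)}$. The resulting network approximates $s^\star$ on $\Omega$ within $\mathcal O(R^{\beta+1}\varepsilon^2)\le\varepsilon$. Its depth is $\mathcal O(\log n)$ and its weights are polynomially bounded in $n$. Its width and parameter count are $\mathcal O(J^{d+2}\log n)=o(N)$, because
$$J^{d+2}\asymp N^{(d+2)/(2d+2)}\le N^{3/4}.$$
Clipping the output to $[-H,H]$, where $H=C_M\sqrt{\log N}\le M_t$, gives a network $s^\circ\in\mathcal F$.

**Mean squared error.** Fix $t\in[t_0,T]$. We have $|s^\circ-s^\star|(X,Y_t,t)\le\varepsilon$ outside the event $E$ that $(X,Y_t,t)\notin\Omega$ or $|s^\star(X,Y_t,t)|>H$. Given $X$, the score has law $\mathcal N(0,1/v_t)$. Gaussian tail bounds and the choice of $C_M$ yield, for some $c>0$,
$$\mathbb P(E)\lesssim e^{-cR^2}+N^{-\beta/2}\lesssim\varepsilon^4.$$
By Cauchy–Schwarz,
$$\mathbb E|s^\circ-s^\star|^2\le\varepsilon^2+\sqrt{\mathbb E(H+|s^\star|)^4\;\mathbb P(E)}\lesssim\varepsilon^2\log n.$$
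Integrating over $t$ finishes the proof. $\square$

## B PROOF OF LEMMA 4.5

*Proof.* For $z=(x,y)$, define the seminorm
$$\|h\|_z^2=\int_{t_0}^T\mathbb E_\xi\,h(x,e^{-t/2}y+\sigma_t\xi,t)^2dt,$$
so that $\mathcal R(s)=\mathbb E\|s-s^\star\|_Z^2$. Gaussian conditioning gives $\mathbb E[-\xi/\sigma_t\,|\,X,Y_t]=s^\star(X,Y_t,t)$. Hence
$$\mathbb E\,\ell(Z;s)=\mathcal R(s)+\mathbb E\,\ell(Z;s^\star).\tag{B.1}$$
Since $\sigma_t^{-2}\le1+1/t$, every $s\in\mathcal F$ satisfies
$$0\le\ell(z;s)\le B:=2\int_{t_0}^T(M_t^2+\sigma_t^{-2})\,dt\lesssim\varepsilon^{-2}\log n.$$
As $\sqrt\ell$ is an $L^2$ norm, the triangle inequality gives
$$|\ell(z;s)-\ell(z;s')|\le2\sqrt B\,\|s-s'\|_z\qquad(s,s'\in\mathcal F).\tag{B.2}$$

**A finite net.** Pad the hidden layers with zeros to width $W$, and put $A=\kappa(W+1)$. On input $w$, the entries of layer $j$ are bounded by $A^j(1+\|w\|_\infty)$. If every parameter moves by at most $\eta$ within $[-\kappa,\kappa]$, the largest change $e_j$ in layer $j$ satisfies
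$$e_j\le Ae_{j-1}+\eta A^j(1+\|w\|_\infty),\qquad\text{so}\qquad e_j\le j\eta A^j(1+\|w\|_\infty).$$
Take $\eta=1/(nLA^L)$. Group the members of $\mathcal F$ by their depth and by their parameters rounded down to $\eta\mathbb Z$. Let $\mathcal G\subset\mathcal F$ contain one member of each group. At most $K$ rounded parameters are nonzero, so
$$|\mathcal G|\le L\big[LW(W+1)(2\kappa/\eta+2)\big]^K,\qquad\log|\mathcal G|\lesssim KL\log A\lesssim N\log^{17}n.$$
The representative $s'\in\mathcal G$ of $\widehat s$ satisfies
$$\|\widehat s-s'\|_z\le\rho(z)/n\quad\text{for all }z,\tag{B.3}$$
where $\rho(z)$ is the seminorm $\|\cdot\|_z$ of $w\mapsto1+\|w\|_\infty$. Since $X$ and $Y_t$ have bounded second moments, $\mathbb E\rho(Z)^2\lesssim\log^3n$.

**An exponential moment.** Fix $s\in\mathcal G$. Let $\Delta_s=\ell(Z;s)-\ell(Z;s^\circ)$, and let $\overline\Delta_s$ be its average over $\mathcal D$. By equations B.1 and B.2,
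$$|\Delta_s|\le B,\qquad\mathbb E\Delta_s=\mathcal R(s)-\mathcal R(s^\circ),\qquad\mathbb E\Delta_s^2\le8B\big(\mathcal R(s)+\mathcal R(s^\circ)\big).$$
Put $\lambda=1/(16B)$. The inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$ gives
$$\mathbb Ee^{-\lambda\Delta_s}\le\exp\Big(-\frac\lambda2\big(\mathcal R(s)-3\mathcal R(s^\circ)\big)\Big).$$
By independence, $\Gamma_s=\frac12(\mathcal R(s)-3\mathcal R(s^\circ))-\overline\Delta_s$ satisfies $\mathbb E_{\mathcal D}e^{n\lambda\Gamma_s}\le1$. Summing over $\mathcal G$ and applying Jensen's inequality yields $\mathbb E_{\mathcal D}\max_{s\in\mathcal G}\Gamma_s\le\log|\mathcal G|/(n\lambda)$. In particular,
$$\mathbb E_{\mathcal D}\mathcal R(s')\le3\mathcal R(s^\circ)+2\,\mathbb E_{\mathcal D}\overline\Delta_{s'}+\frac{32B\log|\mathcal G|}n.$$

Minimality of $\widehat s$ gives $\overline\Delta_{\widehat s}\le0$. Equations B.2 and B.3 then imply
$$\mathbb E_{\mathcal D}\overline\Delta_{s'}\le\frac{2\sqrt B\,\mathbb E\rho(Z)}n,\qquad \mathcal R(\widehat s)\le2\mathcal R(s')+\frac{2\,\mathbb E\rho(Z)^2}{n^2}.$$
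Combining these bounds with Lemma 4.4 and $N/n=\varepsilon^4$, we obtain
$$\mathbb E_{\mathcal D}\mathcal R(\widehat s)\lesssim\varepsilon^2\log^2n+\varepsilon^{-2}\frac Nn\log^{18}n\lesssim\varepsilon^2\log^{18}n.\qquad\square$$

## C PROOF OF LEMMA 4.6

We use the following form of Girsanov's theorem (Karatzas & Shreve, 1991, Section 3.5). Let $V,V'$ be diffusions on a bounded time interval, with unit diffusion coefficient and the same starting point. Suppose their drifts $a,a'$ are continuous and uniformly Lipschitz in space. Then both path laws are equivalent to that of Brownian motion from the same point, and
$$\mathrm{KL}(V\,\|\,V')=\tfrac12\,\mathbb E\int|a-a'|^2(V_u,u)\,du.$$
We also use Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$.

*Proof.* Both $\widehat s$ and $s^\star$ are uniformly Lipschitz in $y$, so the theorem applies. In particular, $\widetilde P(\cdot|x)$ has no atoms.

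**The exact process.** Let $V$ solve the differential equation in 3.3 with $s^\star$ in place of $\widehat s$, started from $V_0\sim\mathcal N(\mu,w)$. By equation 4.1, the process $D_u=V_u-m_{T-u}$ satisfies
$$dD_u=c_uD_u\,du+d\overline W_u,\qquad c_u=\tfrac12-1/v_{T-u}.$$
It is therefore Gaussian, with mean and variance solving $\mu_u'=c_u\mu_u$ and $w_u'=2c_uw_u+1$. Since $\partial_tv_t=1-v_t$, the function $b_u=e^{-u/2}v_{T-u}/v_T$ solves the first equation and $v_{T-u}$ solves the second. Hence
$$V_u\sim\mathcal N\big(m_{T-u}+b_u(\mu-m_T),\;v_{T-u}+b_u^2(w-v_T)\big).\tag{C.1}$$

Let $Q$ be the law of $V_{T-t_0}$ when $(\mu,w)=(0,1)$. We have $b_{T-t_0}\lesssim\sqrt\varepsilon$, $|m_T|\lesssim\sqrt\varepsilon$ and $|1-v_T|\lesssim\varepsilon$. Thus $Q$ has mean $f(x)+\mathcal O(\varepsilon)$ and variance $g(x)^2+\mathcal O(\varepsilon^2)$. The formula for the divergence between two Gaussians and Pinsker's inequality give
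$$\mathrm{TV}(Q,P(\cdot|x))\lesssim\varepsilon.$$

**The learned process.** Let $\theta(y)$ be the total variation distance between the terminal laws of the exact and learned processes, both started at $y$. By equation C.1, the exact process started from $p_T(\cdot|x)$ has marginals $p_{T-u}(\cdot|x)$. Girsanov's theorem and Pinsker's inequality therefore give
$$\int\theta(y)^2p_T(y|x)\,dy\le\tfrac14\mathcal R_x(\widehat s).$$
Let $\varphi$ be the standard normal density. By Cauchy–Schwarz,
$$\mathrm{TV}(\widetilde P(\cdot|x),Q)\le\int\theta\varphi\le\frac12\sqrt{\mathcal R_x(\widehat s)}\,\Big(\int\frac{\varphi(y)^2}{p_T(y|x)}dy\Big)^{1/2}.$$
Since $v_T\ge1-\varepsilon\ge\frac34$, the last integrand is $\mathcal O\big(\exp(-y^2+\frac23(y-m_T)^2)\big)$, so its integral is $\mathcal O(1)$. The triangle inequality finishes the proof. $\square$

## D PROOF OF LEMMA 4.7

*Proof.* Let $\pi(x')$ be the first coordinate of $x'$, clipped to $[-n,n]$. Define
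$$s(x',y,t)=t_0^{-2}\big(2t_0-t-|\pi(x')-\pi(x)|\big)_+.$$
This is a ReLU network of constant size with parameters $\mathcal O(n)$. Since $t(2t_0-t)\le t_0^2$, we have $0\le s\le1/t\le\sigma_t^{-2}\le M_t$. Hence $s\in\mathcal F$.

Because $s$ does not depend on $y$, the cross term in the loss vanishes:
$$\ell(x',y;s)=\int_{t_0}^Ts^2\,dt+\int_{t_0}^T\sigma_t^{-2}\,dt.$$
The second integral is $\mathcal O(\log n)$. The first is at most $1/(3t_0)$, with equality at $x'=x$, and it vanishes unless $|\pi(x')-\pi(x)|<t_0$.

By Assumption 4.2, the first coordinate of $X$ has a bounded density and Gaussian tails. Thus $\mathbb P(|\pi(X)-\pi(x)|<t_0)\lesssim t_0$, and so $\mathbb E\,\ell(X,Y;s)\lesssim\log n$. It follows that $\mathcal T(x)^2\gtrsim1/(t_0\log n)=1/(\varepsilon^2\log n)$. $\square$

## E PROOF OF LEMMA 4.8

*Proof.* Fix $\mathcal D$. The distribution function of $\widetilde P(\cdot|x)$ is continuous, so it maps the generated responses to independent uniform variables. Uniform spacings are exchangeable. Hence $\widetilde P(\widehat I\,|\,x)$ has the law of the order statistic $U_{(k)}$, where $U_{(0)}=0$ and
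$$k=\lceil n_1(1-\alpha/2)\rceil-\lceil n_1\alpha/2\rceil,\qquad|k-n_1(1-\alpha)|<1.$$
For $q\in[0,1]$, we have $\mathbb P(U_{(k)}\le q)=\mathbb P(\mathrm{Bin}(n_1,q)\ge k)$. By Hoeffding's inequality, each binomial tail at distance $n_1r$ from the mean has probability at most $e^{-2n_1r^2}$. Taking $q=1-\alpha\pm(1/n_1+r)$ shows that $S'=(S-1/n_1)_+$ satisfies $\mathbb P_\omega(S'>r)\le2e^{-2n_1r^2}$. Therefore
$$\mathbb E_\omega e^{n_1S'^2}\le\int_0^\infty\min(1,2a^{-2})\,da=2\sqrt2.$$
Since $n_1S^2/2\le n_1S'^2+1/n_1$, we get $\mathbb E_\omega e^{n_1S^2/2}\le2\sqrt2\,e^{1/3}<4$ for $n_1\ge3$. For $n_1\le2$, the bound $4$ follows from $S\le1$.

Now average over $\mathcal D$. Jensen's inequality and Fubini's theorem give
$$\mathbb E_\omega\exp\big(n_1(\mathbb E_{\mathcal D}S)^2/2\big)\le4,$$
and Markov's inequality proves the claim. $\square$

## F PROOF OF THEOREM 4.3

*Proof.* Write $\Delta=\mathrm{TV}(\widetilde P(\cdot|x),P(\cdot|x))$. For every $\mathcal D$ and $\omega$,
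$$|P(\widehat I\,|\,x)-(1-\alpha)|\le S+\Delta.$$
Lemma 4.8 bounds $\mathbb E_{\mathcal D}S$ by the first term of the theorem, with probability at least $1-\delta$. Lemmas 4.6 and 4.5, with Jensen's inequality, give
$$\mathbb E_{\mathcal D}\Delta\lesssim\varepsilon+\tau(x)\sqrt{\mathbb E_{\mathcal D}\mathcal R(\widehat s)}\lesssim(1+\tau(x))\,\varepsilon\log^9n.$$
Lemma 4.7 gives $\mathbb E_{\mathcal D}\Delta\le1\lesssim\mathcal T(x)\,\varepsilon\log^9n$. Taking the smaller of these two bounds completes the proof. $\square$
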